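# On the delay indices and the minimal control time of linear hyperbolic MIMO networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterparts of the Kronecker indices are constructed for linear networks of transport equations and ODEs with arbitrary boundary interconnection, any number of inputs and possibly incommensurate travel times. For an approximately controllable network, these indices add up to the total travel time, and the largest one is the infimal time of approximate controllability. Without ODEs, they are also the infimal lengths of a classic controller form that reproduces the state of the network. This yields the infimal time of exact controllability for every exactly controllable system of this type, also with in-domain couplings between components of distinct velocities. The indices can be approximated by linear algebra with a certified error, but they obey no semialgebraic formula. For a generic network with three lines, two inputs and rationally independent travel times, the control time is governed by the Rauzy gasket.

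## I. Introduction

The Kronecker indices of a finite-dimensional system fix the lengths of the integrator chains in its controller form [1]. In discrete time, the largest index is the number of steps needed to reach every state. For hyperbolic SISO systems, the controller form contains one transport equation that collects all travel times [2], [3]. Ecklebe and Woittennek [4] treat MIMO systems with one fully actuated boundary. They reduce the shifts in a quasipolynomial matrix and obtain a form with input predictions and delays; see [5] for a related design. They also point out that the total delay can be distributed over the transport equations in several ways. This raises the question of which distribution is intrinsic to the system, in particular for general interconnections.

The question is closely tied to that of the minimal control time. With one fully actuated boundary, this time was found for generic systems by Coron and Nguyen [6] and, for exact controllability, in general by Hu and Olive [7]; see the survey [8]. Their formulas are maxima of sums of at most two travel times. For general interconnections with incommensurate travel times, Chitour, Fueyo, Mazanti and Sigalotti [9], [10] give frequency-domain controllability tests and upper bounds on the time. To my knowledge, the minimal time itself has not been determined in that setting.

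This paper answers both questions by means of $m$ real numbers $\kappa_1\le\dots\le\kappa_m$, where $m$ is the number of inputs. They are defined for every network without in-domain coupling.

- The number $\kappa_m$ is the threshold time for approximate controllability, whenever the network has this property (Theorem 5).
- Without boundary dynamics, the network is reproduced by a classic controller form of any lengths $T_i>\kappa_i$, and by none with some $T_i<\kappa_i$ (Theorem 4).
- For an exactly controllable system with boundary dynamics and with in-domain couplings between distinct velocities, the threshold time for exact controllability is the index $\kappa_m$ of its principal part (Theorem 6).

No claim is made about controllability at the threshold itself. The method keeps the degrees used in [4] but replaces long division by a counting argument, which needs no Diophantine condition.

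Section II fixes the setting and Section III defines the indices. Section IV contains the algebraic core, from which Section V derives the controller form and the control times. Section VI treats a benchmark system.

## II. Preliminaries

### A. Notation

We write $s=\mathrm d/\mathrm dt$ and $(\delta^\gamma f)(t)=f(t-\gamma)$. The coefficient field is $\mathbb K=\mathbb R(s)$, or $\mathbb K=\mathbb R$ if the system has no ODE part.

Given travel times $\tau_1,\dots,\tau_n>0$ with sum $\tau_\Sigma$, let $\Gamma=\sum_j\mathbb Z\tau_j$. Fix a $\mathbb Z$-basis of $\Gamma$, and let $\Gamma_L$ consist of the elements whose coordinates have modulus at most $L$. All counting arguments rest on
$$
|\Gamma_{L+c}|=|\Gamma_L|\,(1+O(1/L)),\qquad \int_{\mathbb R}|E\cap(a+I)|\,\mathrm da=|E|\operatorname{length}(I), \tag{1}
$$
for fixed $c$, finite sets $E$ and bounded intervals $I$.

The quasipolynomials $\sum_{\gamma\in\Gamma} r_\gamma\delta^\gamma$, finite sums with $r_\gamma\in\mathbb K$, form a ring $\mathcal R$. It is a Laurent polynomial ring and thus has unique factorisation. As in [4], $\deg^+$ and $\deg^-$ denote the largest and the smallest exponent, and $\deg=\deg^+-\deg^-$. These degrees are additive under multiplication and extend to the field of fractions $\mathcal F$.

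By the geometric series, every element of $\mathcal F$ has an expansion with finitely many exponents below any given bound. Let $\mathbb K$ act by causal convolution. Then $\mathcal F$ acts on the distributions with support bounded on the left, and on their smooth subspace $C^\infty_+$.

### B. System class

Consider
$$
\begin{aligned}
\partial_t x+\Lambda(z)\,\partial_z x&=A(z)\,x,\qquad z\in(0,1),\\
x^{\rm in}(t)&=Q\,x^{\rm out}(t)+C\xi(t)+Du(t),\\
\dot\xi(t)&=F\xi(t)+H\,x^{\rm out}(t)+Bu(t),
\end{aligned} \tag{2}
$$
with input $u(t)\in\mathbb R^m$ and state $(x,\xi)\in\mathcal X=L^2(0,1)^n\times\mathbb R^{n_0}$. The constant matrices are arbitrary. The entries of $\Lambda=\operatorname{diag}(\lambda_j)$ are $C^1$ on $[0,1]$ and have no zeros. The values of $x_j$ at its inflow and outflow ends are $x_j^{\rm in}$ and $x^{\rm out}_j$. The travel time from the inflow end to $z$ is $\theta_j(z)$, so that $\theta_j'=1/\lambda_j$, and $\tau_j=\int_0^1|\lambda_j|^{-1}\mathrm dz$.

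We assume that $A\in L^\infty$ and that
$$
A_{jl}\equiv0\quad\text{unless}\quad\lambda_j(z)\neq\lambda_l(z)\ \text{ for all }z\in[0,1]. \tag{3}
$$
Diagonal entries of $A$ can always be removed by rescaling the $x_j$, so all strictly hyperbolic systems are included. We use the standard well-posedness of (2), obtained by integration along the characteristics (cf. [11]). On finite time intervals, the state and the $L^2$ boundary traces depend boundedly on the initial state, the input and additional $L^2$ source terms.

Let $\mathcal S_T$ be the set of states reached at time $0$ from rest by $L^2$ inputs supported in $[-T,0]$, and let $\mathcal S_\infty=\bigcup_T\mathcal S_T$. Exact and approximate controllability in time $T$ mean $\mathcal S_T=\mathcal X$ and $\overline{\mathcal S_T}=\mathcal X$. The system is *exactly controllable* if $\mathcal S_T=\mathcal X$ for some $T$, and *approximately controllable* if $\overline{\mathcal S_\infty}=\mathcal X$.

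We call (2) a *network* if $A=0$, and a *static network* if also $n_0=0$. The *principal part* of (2) is the static network with the same $\Lambda$, $Q$ and $D$.

In a network, $x_j(z,t)=w_j(t-\theta_j(z))$ with $w=x^{\rm in}$. Solutions starting from rest satisfy
$$
w=\tilde Q\Delta w+\tilde Du,\qquad \xi=(sI-F)^{-1}(H\Delta w+Bu), \tag{4}
$$
where $\Delta=\operatorname{diag}(\delta^{\tau_j})$, $\tilde Q=Q+C(sI-F)^{-1}H$ and $\tilde D=D+C(sI-F)^{-1}B$. Hence $w=Gu$, where $G=(I-\tilde Q\Delta)^{-1}\tilde D$ has only nonnegative exponents.

### C. The classic controller form

Expressed through its flat output $y$, the classic controller form of [4] with lengths $T_1\le\dots\le T_m$ reads
$$
u(t)=B_0\big(y_i^{(\nu_i)}(t)\big)_{i=1}^m+\sum_{i=1}^m\Big(\int_{(0,T_i]}y_i^{(\nu_i)}(t-\theta)\,\mathrm d\mu_i(\theta)+\sum_{l<\nu_i}a_{il}\,y_i^{(l)}(t-T_i)\Big). \tag{5}
$$
Here $B_0$ is invertible, $a_{il}\in\mathbb R^m$, and the $\mu_i$ are finite $\mathbb R^m$-valued measures. The state $\eta(t)$ consists of the windows $y_i(t-\cdot)\in H^{\nu_i}(0,T_i)$. The input is neither shifted nor differentiated.

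The form (5) *covers* a network if there is a linear map $\Pi$ with the following property: when both systems start from rest with the same input, the state of the network is $\Pi\eta(t)$. The two systems are *equivalent* if $\Pi$ is moreover bounded and bijective.

### D. Benchmark system

Consider three delay loops that share two inputs,
$$
\begin{aligned}
w_1(t)&=w_1(t-\tau_1)+u_1(t),\\
w_2(t)&=w_2(t-\tau_2)+u_2(t),\\
w_3(t)&=\tfrac12w_3(t-\tau_3)-u_1(t)-u_2(t).
\end{aligned} \tag{6}
$$
This static network is exactly controllable. Indeed, for large $T$, choose $u_1$ on $[-\tau_3,0]$ so that it produces the desired content of line 3 from rest. Then use both inputs on $[-T,-T+\max(\tau_1,\tau_2)]$ to correct the final contents of the lossless lines 1 and 2. The error that this leaves in line 3 is $O(2^{-T/\tau_3})$ relative to the target, and a Neumann series removes it.

This construction needs a long time and gives no hint of the shortest one, which is determined in Section VI.

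## III. Delay indices

### A. Durations and degrees

Assign weights $\tau_j\in\Gamma$, $\tau_j\ge0$, to the coordinates of $\mathcal F^N$. For $0\ne v\in\mathcal R^N$ put
$$
\alpha(v)=\min_j\deg^-v_j,\qquad \beta(v)=\max_j\,(\deg^+v_j+\tau_j),
$$
where zero entries are ignored. We call $[\alpha(v),\beta(v)]$ the *life span* of $v$ and its length $|v|$ the *duration*. The coefficient of $\delta^{\alpha(v)}$ in $v$ is the *leading vector*. Vectors whose leading vectors are independent over $\mathbb K$ are independent over $\mathcal F$, since one of their minors has a nonzero lowest coefficient.

For a subspace $\mathcal W\subset\mathcal F^N$ of dimension $r$ and $i=1,\dots,r$, let
$$
\kappa_i(\mathcal W)=\inf\{T:\ \mathcal W\cap\mathcal R^N\text{ contains $i$ independent vectors of duration}\le T\}.
$$
Let $p_J$, $|J|=r$, be the maximal minors of a basis of $\mathcal W$, scaled so that they lie in $\mathcal R$ and have no common factor. With $\tau_J=\sum_{j\in J}\tau_j$, define
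$$
\deg\mathcal W=\max_J\,(\deg^+p_J+\tau_J)-\min_J\deg^-p_J\ \in\Gamma. \tag{7}
$$

### B. Definition

For a network, let $\mathcal V=\{(w,u)\in\mathcal F^{n+m}:w=Gu\}$. The coordinate $w_j$ has weight $\tau_j$, and the inputs have weight $0$. The nonzero elements of $\mathcal V\cap\mathcal R^{n+m}$ are called *pulses*. A pulse describes a finite train of impulses that leaves the network empty outside its life span. Its leading vector has the form $(\tilde Du_0,u_0)$, where $u_0$ is the lowest coefficient of its input.

The *delay indices* of the network are $\kappa_i=\kappa_i(\mathcal V)$, $i=1,\dots,m$.

A static network with $\Gamma=h\mathbb Z$ can be read as a discrete-time system. In this case the $\kappa_i/h$ are the minimal indices of its controllability pencil, that is, its Kronecker indices [12].

## IV. Computation of the indices

### A. Short pulses

The first lemma extends the degree formula for minimal polynomial bases [12] to real exponents. That formula is a function field version of Minkowski's second theorem [13]. Counting unknowns on large boxes is a familiar device for group rings of amenable groups; here it is combined with an average over the position of the life span.

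**Lemma 1.** *For every subspace $\mathcal W\subset\mathcal F^N$ of dimension $r\geq1$,*
$$
\kappa_1(\mathcal W)+\dots+\kappa_r(\mathcal W)=\deg\mathcal W.
$$
*Moreover, for large $L$ there are $v_1,\dots,v_r\in\mathcal W\cap\mathcal R^N$ with exponents in $\Gamma_L$, independent leading vectors and $|v_i|\le\kappa_i(\mathcal W)+O(1/L)$.*

*Proof.* **Step 1: lower bound.** Let $v_1,\dots,v_r\in\mathcal W\cap\mathcal R^N$ be independent. Their minors are $gp_J$ for some $0\neq g\in\mathcal R$, because the $p_J$ have no common factor. Expanding the minors gives
$$
\deg^-(gp_J)\ge\sum_i\alpha(v_i),\qquad \deg^+(gp_J)+\tau_J\le\sum_i\beta(v_i).
$$
Hence $\sum_i|v_i|\ge\deg\mathcal W+\deg g\geq\deg\mathcal W$. For any $\varepsilon>0$ we can successively choose independent $v_i$ with $|v_i|\le\kappa_i(\mathcal W)+\varepsilon$. Therefore
$$
\sum_i\kappa_i(\mathcal W)\ge\deg\mathcal W. \tag{8}
$$

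**Step 2: counting.** Fix $T\ge\max_j\tau_j$. Let $U_L(a)$ be the $\mathbb K$-space of vectors in $\mathcal W\cap\mathcal R^N$ with exponents in $\Gamma_L$ and life span in $[a,a+T]$, together with $0$. We prove by induction on $N\ge r$ that
$$
\int_{\mathbb R}\dim U_L(a)\,\mathrm da\ \ge\ |\Gamma_L|\,\big(rT-\deg\mathcal W-O(1/L)\big). \tag{9}
$$
If $N=r$, then $\deg\mathcal W=\sum_j\tau_j$, and by (1) the integral equals $|\Gamma_L|\sum_j(T-\tau_j)$.

Let $N>r$. After renumbering, deleting the last coordinate maps $\mathcal W$ bijectively onto some $\mathcal W'\subset\mathcal F^{N-1}$. The deleted coordinate is a linear form $\ell$ on $\mathcal W'$. Let $q$ be the greatest common divisor of the $p_J$ with $N\notin J$. If $J$ is restricted to these sets, the maximum in (7) drops by some $e^+\ge0$ and the minimum rises by some $e^-\ge0$. Thus
$$
\deg\mathcal W=\deg\mathcal W'+\deg q+e^++e^-. \tag{10}
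$$
For $v\in\mathcal W'$ and $N\notin J$, Cramer's rule gives
$$
p_J\,\ell(v)=\sum_{j\in J}\pm\,p_{(J\setminus\{j\})\cup\{N\}}\,v_j. \tag{11}
$$

Let $v$ belong to the space $U'_L(a)$ associated with $\mathcal W'$. By (11) and unique factorisation, $q\ell(v)\in\mathcal R$. The extreme degrees in each Laurent variable are additive, so its exponents lie in $\Gamma_{L+c}$, with $c$ independent of $v$, $a$ and $L$. Apply (11) with a set $J$ attaining the restricted minimum, and with one attaining the restricted maximum. This shows that the exponents of $q\ell(v)$ also lie in
$$
I(a)=[\,a-e^-+\deg^-q,\ \ a+T-\tau_N+e^++\deg^+q\,].
$$

Now let $f$ range over the quasipolynomials with exponents in $\Gamma_L\cap[a,a+T-\tau_N]$. The map $(v,f)\mapsto q\ell(v)-qf$ has kernel $U_L(a)$. After enlarging $c$, its values have exponents in $\Gamma_{L+c}\cap I(a)$. By (1),
$$
\int\dim U_L\ \ge\ \int\dim U_L'+|\Gamma_L|(T-\tau_N)-|\Gamma_{L+c}|\,(T-\tau_N+\deg q+e^++e^-).
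$$
Together with (10), this proves (9).

**Step 3: extracting short vectors.** Choose $T$ such that also $T>\deg\mathcal W$. Consider the elements of $\mathcal W\cap\mathcal R^N$ with exponents in $\Gamma_L$ and duration at most $t$. Let $\rho(t)\le r$ be the dimension of the span of their leading vectors. Filtering $U_L(a)$ by $\alpha$ gives
$$
\dim U_L(a)\le\sum_{\gamma\in\Gamma_L\cap[a,a+T]}\rho(a+T-\gamma),\qquad\text{hence}\qquad\int\dim U_L\le|\Gamma_L|\int_0^T\rho(t)\,\mathrm dt .
$$
Let $t_i$ be the least $t$ with $\rho(t)\ge i$, or $\infty$ if there is none. Then $\int_0^T\rho=rT-\sum_i\min(T,t_i)$, and (9) yields
$$
\sum_i\min(T,t_i)\le\deg\mathcal W+O(1/L).
$$
For large $L$ the right-hand side is less than $T$, so all $t_i<T$. Since $t_i\ge\kappa_i(\mathcal W)$, comparison with (8) gives equality in (8) and $t_i\le\kappa_i(\mathcal W)+O(1/L)$. Finally, choose the $v_i$ successively with $|v_i|\le t_i$ and independent leading vectors. ∎

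### B. Outputs with a long dead time

Pulses bound the indices from above. Lower bounds come from outputs that react late to the input, the analogue of outputs with a high relative degree.

A *state output* is a row $\psi\in\delta^a\mathcal R^{1\times n}$, $a\in\mathbb R$, such that $\psi_j$ has its exponents in $[0,\tau_j)$. Its *dead time exceeds* $T$ if $\psi G$ has no exponent in $[0,T]$. State outputs are called *independent* if the rows $\delta^{-a}\psi G$ are independent over $\mathcal F$.

After clearing denominators, the coefficients of $\psi$ are polynomials in $s$. For small $\epsilon>0$, the distribution $\psi w$ on $(-\epsilon,0)$ then depends only on the state at time $0$, and it does so continuously. The states for which it vanishes form a closed subspace $\mathcal X_\psi$. If $\psi\ne0$ and $\epsilon$ is smaller than the gaps between its exponents, then $\mathcal X_\psi\neq\mathcal X$.

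**Lemma 2.** *If $0\le T<\kappa_i$, there are $m-i+1$ independent state outputs whose dead time exceeds $T$. Conversely, if such outputs exist, then $T\le\kappa_i$.*

*Proof.* Let $\Psi$ be the set of state outputs with dead time exceeding $T$, and put
$$
\mathcal W=\{(w,u)\in\mathcal V:\ \psi w=0\text{ for all }\psi\in\Psi\}.
$$
The required outputs exist if and only if $\dim\mathcal W<i$. For $\psi\in\Psi$ and a pulse $v=(w,u)$, all exponents of $\psi w=\psi Gu$ lie strictly between $\alpha(v)+T$ and $\beta(v)$. So $\mathcal W$ contains every pulse of duration at most $T$, which proves the converse.

Now let $T<T'<\kappa_i$, and suppose that $\dim\mathcal W\ge i$. The leading vectors of the pulses of duration at most $T'$ span a space $Y$ with $\dim Y<i$. By Lemma 1, $\mathcal W$ contains a pulse $v=(w,u)$ whose leading vector is not in $Y$. We may assume $\alpha(v)=0$.

For $a\in\mathbb R$ and $f\in\mathcal R^m$, let $X_a(f)$ be the family of coefficients of $(Gf)_j$ at the exponents in $(a-\tau_j,a]$, $j=1,\dots,n$. Terms of $f$ with exponents above $a$ do not affect it. Suppose that $f\ne0$ has its exponents in $[a-T',a]$ and that $X_a(f)=0$. Then the recursion (4) shows that $Gf$ has no exponent above $a$. Thus $(Gf,f)$ is a pulse of duration at most $T'$.

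With the unit vectors $e_l\in\mathbb K^m$, consider the two families

- (I) $X_a(\delta^\gamma u)$ for $\gamma\in\Gamma_L\cap[a-T',a-T)$,
- (II) $X_a(\delta^\gamma e_l)$ for $\gamma\in\Gamma\cap[a-T,a]$ and $l=1,\dots,m$.

The vectors (I) are independent modulo the span of (II). Otherwise the corresponding combination of inputs, truncated at $a$, would give a pulse of duration at most $T'$ whose leading vector is a nonzero multiple of that of $v$.

Choose $c$ such that $\Gamma_c$ contains the exponents of $w$ and all exponents of $G$ up to $T'$. Discard from all vectors the coordinates with exponents outside $\Gamma_{L+c}$. This does not change (I), nor the vectors (II) with $\gamma\in\Gamma_L$. It turns those with $\gamma\notin\Gamma_{L+2c}$ into zero.

By (1), the number of the remaining vectors (II) has the integral $mT(|\Gamma_{L+2c}|-|\Gamma_L|)$ over $a$. The number of vectors (I) has the integral $(T'-T)|\Gamma_L|$. Hence, for large $L$ and a suitable $a$, the second number exceeds the first. One vector (I) then lies outside the span of all truncated vectors (II).

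Consequently, some linear form in finitely many coordinates vanishes on (II) but not on (I). Denote its coefficients by $\psi_{j,\gamma}$ and put $\psi_j=\sum_\gamma\psi_{j,\gamma}\delta^{a-\gamma}$. Then $\psi$ is a state output, and the value of the form on $X_a(f)$ is the coefficient of $\delta^a$ in $\psi Gf$. Vanishing on (II) means $\psi\in\Psi$, while not vanishing on (I) implies $\psi w\ne0$. This contradicts $v\in\mathcal W$. ∎

### C. Properties of the indices

**Theorem 3.** *The delay indices of a network have the following properties.*

*a) $\kappa_1+\dots+\kappa_m=\deg\mathcal V\le\tau_\Sigma$. Equality holds if the network is approximately controllable.*

*b) An index that occurs exactly $\mu$ times belongs to $\frac1\mu(\mathbb Z\tau_1+\dots+\mathbb Z\tau_n)$.*

*c) Let $m$ independent pulses have durations $t_1\le\dots\le t_m$, and put $\varepsilon=\sum_it_i-\deg\mathcal V$. Then $t_i-\varepsilon\le\kappa_i\le t_i$. Pulses with exponents in $\Gamma_L$ achieve $\varepsilon=O(1/L)$.*

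*d) For fixed matrices in (2), the indices are continuous in $(\tau_1,\dots,\tau_n)$ at every point with rationally independent entries.*

*Proof.* a) The identity is Lemma 1. Up to signs and a common factor in $\mathcal R$, the $p_J$ are the complementary maximal minors of $(I-\tilde Q\Delta,\,-\tilde D)$. The minor complementary to $J$ has its exponents in $[0,\tau_\Sigma-\tau_J]$. Hence $\deg\mathcal V\le\tau_\Sigma$.

If this inequality is strict, there are independent pulses $(w^i,u^i)$ with life spans $[0,t_i]$ and $\sum_i t_i<\tau_\Sigma$. Consider the state outputs $\psi$ with exponents in $a-\Gamma_L$. The exponents of $\psi w^i$ lie in $(a-\Gamma_{L+c})\cap[0,t_i)$ for a fixed $c$. For the linear system $\psi w^1=\dots=\psi w^m=0$, the numbers of unknowns and equations therefore have the integrals $|\Gamma_L|\tau_\Sigma$ and $|\Gamma_{L+c}|\sum_i t_i$ over $a$. For large $L$ and some $a$ there is thus a solution $\psi\ne0$. It satisfies $\psi G=0$, so $\overline{\mathcal S_\infty}\subset\mathcal X_\psi\ne\mathcal X$.

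b) If $\kappa_r<\kappa_{r+1}$, the pulses of duration less than $\kappa_{r+1}$ span a subspace $\mathcal V_r$ of dimension $r$ with indices $\kappa_1,\dots,\kappa_r$. By Lemma 1, $\kappa_1+\dots+\kappa_r=\deg\mathcal V_r\in\Gamma$. This sum also lies in $\Gamma$ for $r=0$ and $r=m$. Subtract two consecutive sums of this kind.

c) The numbers $t_i-\kappa_i$ are nonnegative and add up to $\varepsilon$. The last claim follows from Lemma 1.

d) At such a point, the $\delta^{\tau_j}$ are independent variables, for which we may substitute $\delta^{\tau_j'}$. A fixed nonzero Laurent polynomial remains nonzero if $\tau'$ is close to $\tau$. Hence independent pulses remain independent pulses, and their durations change little. This gives upper semicontinuity.

For $0\le T<\kappa_i$, take the outputs of Lemma 2 and delay them slightly, so that the exponents of $\psi_j$ lie in $(0,\tau_j)$. They remain independent state outputs for $\tau'$ near $\tau$. The powers of the variables occurring in $\psi G$ are bounded below, so only finitely many monomials could acquire an exponent of at most $T$. Each of these has an exponent strictly above $T$ at $\tau$, and hence also nearby. The converse part of Lemma 2 gives $\kappa_i(\tau')\ge T$. ∎

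Finding the pulses in c) amounts to solving finitely many linear systems over $\mathbb K$. Once $t_r<t_{r+1}-\varepsilon$, the first $r$ pulses span $\mathcal V_r$, and (7) gives $\kappa_1+\dots+\kappa_r$ exactly. In particular, pairwise distinct indices are found exactly after finitely many steps.

## V. Deriving the controller form and the minimal time

### A. Controller form

**Theorem 4.** *a) For every static network and all $T_1\le\dots\le T_m$ with $T_i>\kappa_i$, there is a classic controller form of these lengths that covers the network. It has no integrators and contains only finitely many point delays. The map $\Pi$ is bounded and has the range $\mathcal S_\infty=\mathcal S_{T_m}$.*

*b) If a classic controller form with lengths $T_1\le\dots\le T_m$ covers a network, static or not, then $T_i\ge\kappa_i$ for all $i$.*

*Proof.* a) By Lemma 1 there are pulses $v_i$ with $\alpha(v_i)=0$, $|v_i|\le T_i$ and independent leading vectors. Collect them as the columns of a matrix with blocks $V_w$ and $V_u$. The coefficient of $\delta^0$ in $V_u$ is invertible, and column $i$ has its exponents in $[0,T_i]$. Therefore
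$$
u=V_u\,y
$$
is of the form (5), with all $\nu_i=0$. The network responds to this input with $w=V_wy$.

The entry $(j,i)$ of $V_w$ has its exponents in $[0,T_i-\tau_j]$. So the restriction of $w_j$ to $[t-\tau_j,t]$ is a bounded linear function of the restrictions of the $y_i$ to $[t-T_i,t]$. This defines $\Pi$, whose range contains $\mathcal S_\infty$. Conversely, extend any given windows on $[-T_i,0]$ by zero into the past. The resulting input vanishes before $-T_m$, so the range of $\Pi$ lies in $\mathcal S_{T_m}$.

b) Suppose that $T_i<T<\kappa_i$. Let $\chi\ne0$ be smooth and supported in $[0,T-T_i]$. For $l\le i$, let $u^l$ be the input that (5) assigns to $y=\chi e_l$. The state of (5) vanishes for $t\ge T$, and so does that of the network.

For each of the $m-i+1$ outputs $\psi$ of Lemma 2, the function $\psi Gu^l$ therefore vanishes for $t\ge T$. By the dead time, it also vanishes for $t\le T$. Hence $\psi Gu^l=0$. Clear denominators and take Laplace transforms. For generic large real $s$, the transforms of $u^1,\dots,u^i$ are independent, because $B_0$ is invertible. They are annihilated by $m-i+1$ independent rows, which is impossible. ∎

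By Theorem 3a), an exactly controllable static network is thus a quotient of a classic controller form whose total length exceeds $\tau_\Sigma$ by as little as desired.

### B. Minimal time for networks

**Theorem 5.** *For every network,*
$$
\overline{\mathcal S_T}=\overline{\mathcal S_\infty}\quad\text{if }T>\kappa_m,\qquad\qquad \overline{\mathcal S_T}\ne\overline{\mathcal S_\infty}\quad\text{if }T<\kappa_m .
$$
*For a static network, even $\mathcal S_T=\mathcal S_\infty$ if $T>\kappa_m$. In the static case, all statements also hold with inputs and states in $L^p$, $1\le p\le\infty$.*

*Proof.* Let $T>\kappa_m$. Choose $m$ independent pulses with life spans in $[0,T_0]$, where $T_0<T$, and form $V_w$ and $V_u$ as before. The matrix $V_\xi=(sI-F)^{-1}(H\Delta V_w+BV_u)$ also has its exponents in $[0,T_0]$. After multiplying the pulses by a polynomial in $s$, all three matrices have polynomial coefficients.

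For $u\in C_+^\infty$ put $y=V_u^{-1}u\in C^\infty_+$. Then $w=V_wy$ and $\xi=V_\xi y$, so the state at time $0$ depends only on $y$ near $[-T_0,0]$. Multiply $y$ by a smooth function that equals $1$ near $[-T_0,\infty)$ and $0$ on $(-\infty,-T]$. The associated input vanishes before $-T$ and reaches the same state. Since smooth inputs are dense, $\overline{\mathcal S_T}=\overline{\mathcal S_\infty}$.

Let $T<\kappa_m$. Lemma 2 gives a state output with $\psi G\ne0$ and dead time exceeding $T$. If $u$ vanishes before $-T$, then $\psi Gu$ vanishes for $t<0$. Hence $\overline{\mathcal S_T}\subset\mathcal X_\psi$. On the other hand, a nonzero entry of $\psi G$ acts invertibly on $C^\infty_+$, so $\psi Gu$ can be any function in $C_+^\infty$. Thus $\mathcal S_\infty\not\subset\mathcal X_\psi$.

The statement on static networks is contained in Theorem 4a). Its proof and the preceding paragraph apply unchanged in $L^p$. ∎

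### C. In-domain couplings

The passage to the full class (2) uses a compactness argument in the manner of [14], [15] and [7].

**Theorem 6.** *Let the system (2) satisfy (3) and be exactly controllable. Let $\kappa_m^0$ be the largest delay index of its principal part. Then the system is exactly controllable in every time $T>\kappa_m^0$, whereas $\mathcal S_T$ has infinite codimension for $T<\kappa_m^0$.*

*Proof.* **Step 1: compactness.** Apply the same input $u\in L^2(0,T)^m$ to (2) and to its principal part, both starting from rest. Denote the solution of the latter by $x^0$, its inflow by $w^0$ and its reachable sets by $\mathcal S^0_T$. Let $x^1$ solve $\partial_tx^1+\Lambda\partial_zx^1=Ax^0$ with zero initial and inflow data. Integrating from the inflow end $z_j$ gives
$$
x^1_j(z,t)=\sum_l\int_{z_j}^z\frac{A_{jl}(\zeta)}{\lambda_j(\zeta)}\,w_l^0\big(t-\theta_j(z)+\theta_j(\zeta)-\theta_l(\zeta)\big)\,\mathrm d\zeta .
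$$
By (3), the derivative of $\theta_j-\theta_l$ is bounded away from zero in every term that occurs. A change of variables therefore writes $x^1(z,t)$ as the integral of $w^0$ against a bounded kernel. Hence $x^1$, its outflow trace and $x^1(\cdot,T)$ depend compactly on $u$ in their $L^2$ spaces. So does $\xi\in L^2(0,T)^{n_0}$, since it depends boundedly on $u$ in $H^1$.

The remainder $x^2=x-x^0-x^1$ has zero initial value and solves
$$
\partial_tx^2+\Lambda\partial_zx^2=Ax^2+Ax^1,\qquad x^{2,\rm in}=Qx^{2,\rm out}+Qx^{1,\rm out}+C\xi .
$$
By well-posedness, $x^2(\cdot,T)$ depends compactly on $u$ as well. So the maps $u\mapsto(x(\cdot,T),\xi(T))$ and $u\mapsto(x^0(\cdot,T),0)$ differ by a compact operator. Compact perturbations preserve finite codimension of the range. Thus $\mathcal S_T$ has finite codimension if and only if $\mathcal S_T^0$ has.

**Step 2: saturation.** For any system (2), if $\mathcal S_T$ has finite codimension, then $\mathcal S_{T'}=\mathcal S_\infty$ for all $T'>T$. Indeed, the sets $\mathcal S_t$ increase, and their codimension takes finitely many values on $(T,T')$. So $\mathcal S_t=\mathcal S_{t+h}$ for some $T<t<t+h<T'$. If $E(h)$ denotes the free evolution, then $\mathcal S_{r+h}=E(h)\mathcal S_r+\mathcal S_h$ for all $r$. By induction, $\mathcal S_{t+lh}=\mathcal S_t$ for all $l\in\mathbb N$.

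**Step 3: conclusion.** By exact controllability and Step 1, $\mathcal S_\infty^0$ has finite codimension. By Theorem 5, so does $\mathcal S^0_T$ for every $T>\kappa_m^0$, and hence so does $\mathcal S_T$. Step 2 gives $\mathcal S_T=\mathcal X$ for all $T>\kappa^0_m$.

If $\mathcal S_T$ had finite codimension for some $T<\kappa_m^0$, Steps 1 and 2 would give $\mathcal S^0_{T'}=\mathcal S^0_\infty$ for $T<T'<\kappa_m^0$. This contradicts Theorem 5. ∎

## VI. Reduction of the benchmark system

Consider a static network with $n=3$, $m=2$ and $\operatorname{rank}D=2$, and let $b\ne0$ satisfy $b^\top D=0$. We call the network *generic* if all entries of $b$ and $b^\top Q$ are nonzero. The benchmark (6) is generic.

A *reduction step* subtracts the smallest entry of a triple from the other two. A triple is *terminal* if its largest entry exceeds the sum of the other two, and the difference is called its *excess*.

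**Theorem 7.** *Let a generic static network with three lines and two inputs have rationally independent travel times. Apply reduction steps to $(\tau_1,\tau_2,\tau_3)$. Let $e$ be the excess of the first terminal triple, or $e=0$ if none occurs. Then*
$$
\kappa_1=\tfrac12(\tau_\Sigma-e),\qquad\kappa_2=\tfrac12(\tau_\Sigma+e).
$$

*Proof.* The input of a pulse is determined by $Du=(I-Q\Delta)w$ and does not affect the life span. After rescaling the $w_j$, the pulses are the nonzero solutions of
$$
(1-\omega_1)w_1+(1-\omega_2)w_2+(1-\omega_3)w_3=0, \tag{12}
$$
where $\omega_j$ is a nonzero real multiple of $\delta^{\tau_j}$. The three coefficients are pairwise coprime. Lemma 1, applied to the solution space of (12), gives $\kappa_1+\kappa_2=\tau_\Sigma$.

Order the times as $\tau_1<\tau_2<\tau_3$ and put
$$
\omega_j'=\omega_j/\omega_1\quad(j=2,3),\qquad w_1'=w_1+\omega_2'w_2+\omega_3'w_3 .
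$$
Then (12) becomes
$$
(1-\omega_1)w_1'+(1-\omega_2')w_2+(1-\omega_3')w_3=0,
$$
which is (12) for the reduced triple. In both equations, the first term is minus the sum of the other two, so the life span is determined by $w_2$ and $w_3$ alone. Every duration therefore drops by exactly $\tau_1$, and $\kappa_2-\kappa_1$ is invariant under reduction.

If $\tau_3>\tau_1+\tau_2$, a pulse of duration less than $\tau_3$ has $w_3=0$. It is thus a multiple of $(1-\omega_2,\ \omega_1-1,\ 0)$, which has duration $\tau_1+\tau_2$. So $\kappa_1=\tau_1+\tau_2$ and $\kappa_2=\tau_3$, and their difference is the excess.

Suppose that no terminal triple occurs. The subtracted amounts are summable, so the smallest entry $a$ tends to zero. At every stage the other two entries differ by less than $a$. The same $a$ is subtracted until one of them falls below it, and at that moment all entries are less than $2a$. Hence the sums of the triples tend to zero. Each of these sums bounds $\kappa_2-\kappa_1$, so $\kappa_1=\kappa_2$. ∎

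For $(\tau_1,\tau_2,\tau_3)=(1,\sqrt2,\sqrt3)$, six steps lead to a terminal triple with $e=11-9\sqrt2+\sqrt3$. The infimal time of exact controllability of (6) is then
$$
\kappa_2=6-4\sqrt2+\sqrt3\approx2.075 .
$$

For each integer $l\ge1$, the proof gives $\kappa_2=(l+1)\tau_1$ at the rationally independent points of the open set
$$
\tau_2>l\tau_1,\qquad\tau_3>l\tau_1,\qquad\tau_2+\tau_3<(2l+1)\tau_1 .
$$
A polynomial relation between $\kappa_2$ and the travel times would thus have infinitely many linear factors. In contrast to the case of one fully actuated boundary, the minimal time is therefore not a semialgebraic function of the travel times.

The same subtractive recursion appears in the Fine–Wilf theorem for three periods [16]. In the coordinates $\tau_\Sigma/2-\tau_j$ it is the Arnoux–Rauzy algorithm. Consequently, a rationally independent triple has $\kappa_2=\tau_\Sigma/2$ exactly when these coordinates define a point of the Rauzy gasket [17].

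Finally, the benchmark shows that covering cannot be replaced by equivalence in Theorem 4.

**Proposition 8.** *If $\tau_1/\tau_2$ is irrational and $\tau_3>\tau_1+\tau_2$, the exactly controllable network (6) is not equivalent to any classic controller form.*

*Proof.* If $T$ differs from all $T_i$, the states of (5) reachable in time $T$ are those whose windows vanish on $(T,T_i)$ whenever $T<T_i$. They form a closed set. So it suffices to show that $\mathcal S_T$ is not closed for $\tau_1+\tau_2<T<\tau_3$.

For such $T$, line 3 is empty at time $0$ exactly when $u_2=-u_1$. The corresponding part of $\mathcal S_T$ is the reachable set of lines 1 and 2 with a single input. Identify their states with pairs $(f_1,f_2)$ of functions with periods $\tau_1$ and $\tau_2$. The adjoint of the input map sends such a pair to $f_1-f_2\in L^2(-T,0)$.

By Theorems 3a) and 5, the kernel of this adjoint is the same for all $T>\tau_1+\tau_2$. Its elements therefore satisfy $f_1=f_2$ on a half-line, and hence are constant. Now take $f_j(t)=\cos(2\pi n_jt/\tau_j)$ with integers $n_j\ge1$ and $n_1/\tau_1-n_2/\tau_2\to0$. These pairs have a fixed norm and are orthogonal to the kernel, while $f_1-f_2\to0$. So the range is not closed. ∎

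## VII. Concluding remarks

The delay indices give an intrinsic way to distribute the total travel time of an approximately controllable network over its inputs. They determine its infimal control time and, in the static case, the infimal lengths of a covering controller form. Through the principal part, they also determine the infimal time of exact controllability for the class (2), (3).

Three questions are left open. The first is the behaviour at the threshold time. The second concerns the minimal times of null controllability, and of approximate controllability in the presence of in-domain couplings. The third is algorithmic: the procedure of Section IV certifies after finitely many steps that two indices differ, but it does not in general certify that they coincide. Already for the benchmark, this amounts to deciding membership in the Rauzy gasket.

## References

[1] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

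[2] D. L. Russell, "Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems," *J. Math. Anal. Appl.*, vol. 62, 1978.

[3] F. Woittennek and J. Rudolph, "Controller canonical forms and flatness based state feedback for 1D hyperbolic systems," in *Proc. MATHMOD*, 2012.

[4] S. Ecklebe and F. Woittennek, "On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions," arXiv:2511.13546.

[5] S. Schmidt, N. Gehring, and A. Irscheid, "Flatness-based control of a Timoshenko beam," arXiv:2603.29490.

[6] J.-M. Coron and H.-M. Nguyen, "Optimal time for the controllability of linear hyperbolic systems in one-dimensional space," *SIAM J. Control Optim.*, vol. 57, 2019.

[7] L. Hu and G. Olive, "Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls," *J. Math. Pures Appl.*, vol. 148, 2021.

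[8] L. Hu and G. Olive, "Control of 1D first-order linear hyperbolic systems: a brief survey," arXiv:2610.00139.

[9] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti, "Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations," arXiv:2210.13590.

[10] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti, "Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems," arXiv:2310.04088.

[11] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[12] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[13] K. Mahler, "An analogue to Minkowski's geometry of numbers in a field of series," *Ann. of Math.*, vol. 42, 1941.

[14] A. F. Neves, H. de Souza Ribeiro, and O. Lopes, "On the spectrum of evolution operators generated by hyperbolic systems," *J. Funct. Anal.*, vol. 67, 1986.

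[15] M. Duprez and G. Olive, "Compact perturbations of controlled systems," *Math. Control Relat. Fields*, vol. 8, 2018.

[16] M. G. Castelli, F. Mignosi, and A. Restivo, "Fine and Wilf's theorem for three periods and a generalization of Sturmian words," *Theoret. Comput. Sci.*, vol. 218, 1999.

[17] P. Arnoux and Š. Starosta, "The Rauzy gasket," in *Further Developments in Fractals and Related Fields*. Birkhäuser, 2013.
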